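# An Elementary Asymptotic Analysis of Robust Scalar-on-Tensor Regression with Exponential Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensor regression predicts a scalar from images and other arrays, and a bounded loss protects the fit from outlying responses. Konyar, Reisi Gahrooei and Zhang obtained consistency and asymptotic normality for such an estimator from general M-estimation theory. This paper gives short direct proofs that need no compact parameter space, no empirical process theorem, and no second derivative of the tensor factorization. For Gaussian noise independent of the inputs, the estimated tensor is consistent on the linear span of the inputs, with no moment condition. The factors are consistent under an identifiability condition. For symmetric independent noise, finite second moments of the inputs, and a well-defined limiting covariance, consistent stationary points exist and are all asymptotically normal. The global minimizer has the same limit exactly when it is consistent. Examples show that the original statements need conditions on identifiability and on the noise, which we make explicit.

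**Keywords:** Tensor regression, Exponential squared loss, Consistency, Asymptotic normality.

## 1 Introduction

Array-valued predictors arise in fields from neuroimaging to the monitoring of machines. Zhou et al. (2013) modeled them with a coefficient tensor of low CP rank. Konyar et al. made this model resistant to outliers through the Lq-likelihood. With a Gaussian working model, their robust scalar-on-tensor (RSoT) estimator minimizes an exponential squared loss. Their Theorems 1 and 2, on its consistency and asymptotic normality, are the subject of this article.

Two features complicate the analysis. First, the loss is bounded and the parameter space is not, so a minimizer might escape to infinity. Second, the tensor is a nonlinear function of its factors.

Several authors have dealt with these features. For normal tensor regression, Zhou et al. (2013) assumed bounded inputs and a compact parameter set and used a Glivenko–Cantelli argument. Konyar et al. computed the Hessian of their loss in the factors and applied general results on M-estimators. For bounded losses, Fasano et al. (2012) treated nonlinear regression on compact sets, and linear regression under a bound on the probability of hyperplanes. Fasano and Maronna (2012) removed compactness for separable models while keeping that bound. Their proof combines a covering argument, the Stone–Čech compactification, and a theorem of Huber (1967). For low-rank matrices, Bura et al. (2017) used concavity, local charts, and Theorem 5.23 of van der Vaart (1998), while Bastani (2024) worked on a Riemannian quotient.

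This paper replaces that machinery with two observations. For consistency, we drop the rank constraint and partition the real line of fitted values, leaving the parameter space alone. A sample can be assigned to the intervals of this partition in only polynomially many ways, so one union bound handles every tensor, however large. For normality, we leave the Jacobian in the score equation unexpanded. The score then satisfies an exact identity, from which both the existence and the limit law of a root follow.

The individual devices are classical. Lower envelopes of a loss come from Wald (1949), and grouping observations appears in Kiefer and Wolfowitz (1956). Playing a polynomial count against an exponential bound is the idea of Vapnik and Chervonenkis (1971), and the count goes back to Schläfli (see Cover, 1965). The unexpanded Jacobian is familiar from the generalized method of moments (Newey and McFadden, 1994). Our contribution is to combine them into a short and complete proof.

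Section 2 fixes notation, and Section 3 recalls the estimator. Section 4 states the results, and Section 5 examines their assumptions. Sections 6 and 7 compare the argument with earlier ones and conclude. All proofs are in the Supplementary Materials at the end of this article. Sections S1–S3 there contain the entire proof of the two theorems.

## 2 Tensor Notation and Probability Tools

For matrices $U_d=[u_d^{(1)},\dots,u_d^{(R)}]\in\mathbb R^{I_d\times R}$, write
$$[[U_1,\dots,U_m]]=\sum_{j=1}^R u_1^{(j)}\circ\cdots\circ u_m^{(j)},$$
where $\circ$ is the outer product. The operator $\mathrm{vec}$ identifies these tensors with vectors in $\mathbb R^p$, $p=\prod_d I_d$. The Khatri–Rao product is $\odot$, and $\|\cdot\|$ is the Euclidean or operator norm. All dimensions are fixed as $N\to\infty$. The word *eventually* means "almost surely, for all sufficiently large $N$."

We use the strong law of large numbers, the central limit theorem, the lemmas of Slutsky and Borel–Cantelli, and the inequality of Hoeffding (1963): for independent $Z_i\in[-1,1]$ and $\delta>0$,
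$$\Pr\Big\{\frac1N\sum_{i=1}^N (Z_i-\mathbf EZ_i)\le-\delta\Big\}\le e^{-N\delta^2/2}.\tag{1}$$

## 3 Review of Robust Scalar-on-Tensor Regression

The data are i.i.d. copies of $(y,\mathcal X)$ with
$$y=\langle\mathcal X,\mathcal B_0\rangle+\epsilon,\qquad \epsilon\text{ independent of }x=\mathrm{vec}(\mathcal X).\tag{2}$$
For a fixed $\alpha>0$, let $\rho(t)=1-e^{-\alpha t^2/2}$ and $\psi=\rho'$. Then $\psi$ is odd, $|\psi|\le\sqrt\alpha$, and $\psi'$ is bounded and Lipschitz.

As in Konyar et al., the first rows of $U_1,\dots,U_{m-1}$ consist of ones, and the first row of $U_m$ is strictly decreasing. The entries not fixed at one form a vector $\theta$ in an open set $\mathcal U$. Write $\mathcal B(\theta)=[[U_1,\dots,U_m]]$, and suppose that $\mathcal B_0=\mathcal B(\theta_0)$ with $\theta_0\in\mathcal U$. Put
$$h(\theta)=\mathrm{vec}(\mathcal B(\theta)-\mathcal B_0),\qquad J(\theta)=\partial h/\partial\theta^\top,\qquad J_0=J(\theta_0).$$

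The average loss at the tensor with vectorization $\mathrm{vec}(\mathcal B_0)+h$, minus the average loss at $\mathcal B_0$, is
$$D_N(h)=\frac1N\sum_{i=1}^N\big[\rho(\epsilon_i-x_i^\top h)-\rho(\epsilon_i)\big].$$
Set $Q_N(\theta)=D_N(h(\theta))$, so that $Q_N(\theta_0)=0$.

Let $\Theta\subseteq\mathcal U$ contain a neighborhood of $\theta_0$. Konyar et al. take $\Theta=\mathcal U$. An *RSoT estimator* is a measurable $\hat\theta\in\Theta$ that minimizes $Q_N$ over $\Theta$ with probability tending to one.

## 4 Asymptotic Analysis

When $\mathbf E\|x\|^2<\infty$, define
$$a=\mathbf E\psi'(\epsilon),\qquad \Sigma=\mathbf E\,xx^\top,\qquad V=J_0^\top\Sigma J_0,\qquad S_N=\frac1N\sum_{i=1}^N\psi(\epsilon_i)x_i.$$
We begin with the identity that replaces the Hessian computation.

**Lemma 1.** *Assume (2) and $\mathbf E\|x\|^2<\infty$. There are random matrices $M_N(\theta)$ such that*
$$\nabla Q_N(\theta)=M_N(\theta)(\theta-\theta_0)-J(\theta)^\top S_N.\tag{3}$$
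*For every $\delta>0$ there is a nonrandom $r>0$ such that, eventually, $\|M_N(\theta)-aV\|\le\delta$ for all $\|\theta-\theta_0\|\le r$.*

We turn to identification. Let $P$ be the orthogonal projection onto the linear span of the support of $x$. The data depend on $\mathcal B_0$ only through $P\,\mathrm{vec}(\mathcal B_0)$. Put $g(t)=\mathbf E[\rho(\epsilon-t)-\rho(\epsilon)]$, and consider two conditions.

* **(C)** $g(t)>0$ for every $t\ne0$.
* **(I)** If $\theta_n\in\Theta$ and $Ph(\theta_n)\to0$, then $\theta_n\to\theta_0$.

The first is condition C of Fasano and Maronna (2012). It is automatic for $\epsilon\sim N(0,\sigma^2)$, because completing the square gives
$$g(t)=\omega\,\rho(\omega t),\qquad \omega=(1+\alpha\sigma^2)^{-1/2}.\tag{4}$$
In that case $a=g''(0)=\alpha\omega^3>0$ as well.

**Theorem 1.** *Assume (2) with Gaussian noise or, more generally, with (C). Let $\hat{\mathcal B}$ be any random tensors satisfying*
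$$D_N\big(\mathrm{vec}(\hat{\mathcal B}-\mathcal B_0)\big)\le\eta_N,\qquad \eta_N\to0\text{ in probability}.\tag{5}$$

*(a) We have $P\,\mathrm{vec}(\hat{\mathcal B}-\mathcal B_0)\to0$ in probability. In particular, $\hat{\mathcal B}$ is consistent if $x$ is not concentrated on a proper linear subspace.*

*(b) Suppose that (I) holds. If $\hat{\mathcal B}=\mathcal B(\hat\theta)$ with $\hat\theta\in\Theta$, then $\hat\theta\to\theta_0$ and $\hat{\mathcal B}\to\mathcal B_0$ in probability. Eventually, $Q_N$ attains its minimum over $\Theta$. When $\Theta=\mathcal U$, the resulting tensors are eventually exactly the minimizers of the loss among all tensors of rank at most $R$.*

*The convergences are almost sure if $\eta_N\to0$ almost surely.*

Condition (5) covers exact and approximate minimizers over any set of tensors containing $\mathcal B_0$. No permutation appears in (b), since $\mathcal U$ fixes the order of the components.

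**Theorem 2.** *Assume (2) with $\epsilon$ symmetric about zero, $\mathbf E\|x\|^2<\infty$, $a\ne0$, and $V$ nonsingular. Put $\tau=\mathbf E\psi(\epsilon)^2/a^2$.*

*(a) If $\hat\theta\to\theta_0$ and $\sqrt N\,\nabla Q_N(\hat\theta)\to0$ in probability, then*
$$\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}N(0,\tau V^{-1}),\qquad
\sqrt N\,\mathrm{vec}(\mathcal B(\hat\theta)-\mathcal B_0)\xrightarrow{d}N(0,\tau J_0V^{-1}J_0^\top).\tag{6}$$

*(b) There is a sequence $\hat\theta\to\theta_0$ almost surely with $\nabla Q_N(\hat\theta)=0$ eventually.*

*(c) An RSoT estimator satisfies (6) if and only if it is consistent for $\theta_0$. Under (C) and (I), RSoT estimators exist and all satisfy (6).*

These are Theorems 1 and 2 of Konyar et al. with the needed conditions written out. Their limit formula (17) requires three notational repairs.

1. Their matrix $V$ is a sum over the sample and must be divided by $N$.
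2. The Jacobian columns belonging to entries fixed at one must be deleted. Otherwise, for $m\ge2$, rescaling two factors in opposite directions gives a null vector of $V$.
3. The matrix $V^{-1}$ has the dimension of $\theta$, so it describes the factors. Formula (6) gives the limit for both the factors and the tensor.

After these repairs, their nonsingularity assumption implies ours, since $Vv=0$ forces $x^\top J_0v=0$ almost surely. The moment condition makes their normalized matrix converge to $V$, and $a^2$ is the denominator in their formula. We need no moment of $\epsilon$.

## 5 Evaluation of the Assumptions

### 5.1 Sufficient Conditions

Condition (C) holds in the gross error model with symmetric outliers, up to an explicit level of contamination.

**Proposition 1.** *Let $\epsilon\sim(1-q)N(0,\sigma^2)+qF$, where $F$ is any law symmetric about zero. If $q<1/\big(1+(1+\alpha\sigma^2)^{3/2}\big)$, then (C) holds and $a>0$.*

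Condition (I) reduces to ordinary identifiability on compact sets, and it can also be verified on all of $\mathcal U$.

**Proposition 2.** *Condition (I) holds in each of the following cases:*

*(i) $\Theta$ is compact, and $Ph(\theta)\neq0$ for all $\theta\in\Theta\setminus\{\theta_0\}$;*

*(ii) $\Theta=\mathcal U$, $P$ is the identity, $m\ge3$, and the true factor matrices have full column rank.*

*Moreover, if (I) fails, then some sequence in $\Theta$ satisfies (5) and does not converge to $\theta_0$.*

Case (ii) covers the inputs and, almost surely, the coefficient tensors of Simulation I in Konyar et al.

### 5.2 Counterexamples

Read with no further conditions, the original statements are false. For Theorem 1 it suffices to take $\mathcal X=0$. The next two examples concern Theorem 2.

**Example 1 (symmetry does not give consistency).** Let $R=I_1=\dots=I_m=1$ and $x=1$, so that $V=1$ and (I) holds. Let $\epsilon$ be symmetric with nearly all its mass near $\pm2/\sqrt\alpha$, where $\psi'<0$. A contaminated normal law with $q$ near one can have this form. Then $g''(0)=a<0$, so $g(t_0)<0$ for some $t_0$. A global minimizer $\hat h$ satisfies
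$$-\sqrt\alpha\,|\hat h|\le D_N(\hat h)\le D_N(t_0)\to g(t_0)<0,$$
and therefore stays away from zero.

**Example 2 (ordinary identifiability does not suffice on $\mathcal U$).** Let $\mathcal B(\theta)=(1,u)^\top(v_1,v_2)$ and $\mathcal B_0=\mathrm{diag}(1,0)$. Take standard normal noise, and let $\mathcal X$ be standard normal on the $2\times2$ matrices of trace zero. Two coefficient matrices give the same model exactly when they differ by a multiple of the identity $\mathbf I$.

The only singular matrices $\mathcal B_0+t\mathbf I$ are $\mathcal B_0$ and $\mathrm{diag}(0,-1)$. The second is not of the form $\mathcal B(\theta)$, so $\theta_0$ is identifiable. The map $J_0$ is injective, and its range consists of the matrices with zero $(2,2)$ entry. Hence $V$ is nonsingular and $\theta\mapsto Ph(\theta)$ is a local diffeomorphism into the range of $P$.

By (S1) below, there is thus a consistent global minimizer $\hat{\mathcal B}$. By (6), $\hat v_2\neq0$ with probability tending to one. On that event, $\hat{\mathcal B}-\mathrm{Tr}(\hat{\mathcal B})\mathbf I$ is singular with a nonzero first row, so it has the form $\mathcal B(\theta)$. It is another global minimizer, and it converges to $\mathrm{diag}(0,-1)$.

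## 6 Discussion

On a compact set, Wald's consistency argument is already short. The additional work in earlier proofs comes from unbounded parameter sets such as $\mathcal U$, and there are two usual routes.

One route first confines the estimator to a compact set and then applies a consistency theorem there. In the linear case, Fasano et al. (2012) and Fasano and Maronna (2012) need
$$\sup_{v\ne0}\Pr(x^\top v=0)<1-\mathbf E\rho(\epsilon).$$
This fails, for example, when one pixel is zero with sufficiently high probability. The other route proves uniform convergence to the population risk, using a complexity bound and symmetrization.

Our proof takes neither step and never uses the population risk as a function of the tensor. Conditioning on the inputs makes symmetrization unnecessary. The inputs are then handled by the ordinary strong law for one bounded scalar variable.

For normality, identity (3) removes the Hessian of the factorization, the argument that its contribution vanishes, and the appeal to a general theorem on M-estimators. The two limit results use only that $h(\theta)$ is continuously differentiable. They therefore also cover an intercept, by appending a one to $x$ and a coordinate to $\theta$.

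Our comparison with Konyar et al. rests on their Lemma 1 and on the account of the proof in their Section 8. We did not have access to their supplement.

## 7 Conclusion

Under the conditions of Theorems 1 and 2, the consistency of RSoT follows from one union bound, and its asymptotic normality from one identity. Like the original theorems, these results concern fixed dimensions and the exponential squared loss. They do not address other Lq-likelihoods or the convergence of a particular algorithm.

## Supplementary Materials

### S1 Proof of Lemma 1

Define
$$\bar J(\theta)=\int_0^1J(\theta_0+t(\theta-\theta_0))\,dt,\qquad
A_N(h)=\frac1N\sum_{i=1}^N x_ix_i^\top\int_0^1\psi'(\epsilon_i-t\,x_i^\top h)\,dt.$$
The fundamental theorem of calculus gives
$$h(\theta)=\bar J(\theta)(\theta-\theta_0),\qquad \nabla D_N(h)=A_N(h)h-S_N.$$
By the chain rule, (3) holds with $M_N(\theta)=J(\theta)^\top A_N(h(\theta))\bar J(\theta)$.

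The strong law gives $A_N(0)\to a\Sigma$. Since $\psi'$ is bounded and Lipschitz, there is a constant $L$ such that, for each $s>0$,
$$\sup_{\|h\|\le s}\|A_N(h)-A_N(0)\|\le\frac LN\sum_{i=1}^N\|x_i\|^2\min(1,s\|x_i\|)\xrightarrow{a.s.}L\,\mathbf E\big[\|x\|^2\min(1,s\|x\|)\big].$$
The limit tends to zero with $s$, by dominated convergence. As $\theta\to\theta_0$, we have $h(\theta)\to0$ and $J(\theta),\bar J(\theta)\to J_0$. The bound on $M_N$ follows. ∎

### S2 Proof of Theorem 1

We show that for every $r>0$ there is a nonrandom $\delta>0$ such that, eventually,
$$D_N(h)\ge\delta\quad\text{for all }h\in\mathbb R^p\text{ with }\|Ph\|\ge r.\tag{S1}$$
Let $k$ be the rank of $P$. If $k=0$, then (S1) is vacuous, so assume $k\ge1$.

*Step 1: the inputs.* Put $G(s)=\inf_{|t|\ge s}g(t)$. The function $g$ is continuous, positive away from zero, and tends to $1-\mathbf E\rho(\epsilon)>0$ at $\pm\infty$. Hence $G(0)=0$ and $G(s)>0$ for $s>0$.

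Divide the sample into consecutive blocks of $k$ observations, and let
$$s_j=\min_{v=Pv,\ \|v\|=1}\ \max_{i\in\text{block }j}|x_i^\top v|.$$
The $s_j$ are i.i.d. The support of $x$ contains a basis of the range of $P$. With positive probability a block lies close enough to this basis to be a basis itself, so $\Pr(s_1>0)>0$. Define $\delta>0$ by $4\delta=\mathbf EG(rs_1)/k$.

If $\|Ph\|\ge r$, then block $j$ contains an index $i$ with $|x_i^\top h|=|x_i^\top Ph|\ge rs_j$. Since $g\ge0$, the strong law shows that eventually, for all such $h$,
$$\frac1N\sum_{i=1}^N g(x_i^\top h)\ge\frac1N\sum_{j\le N/k}G(rs_j)\ge3\delta.\tag{S2}$$

*Step 2: the noise.* For an interval $T$, put $d_T(e)=\inf_{t\in T}\rho(e-t)-\rho(e)\in[-1,1]$. Choose $c_1<\dots<c_K$ so that each of the intervals $(-\infty,c_1),[c_1,c_2),\dots,[c_K,\infty)$ satisfies
$$\mathbf E\,d_T(\epsilon)\ge g(t)-\delta\quad\text{for all }t\in T.\tag{S3}$$
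This is possible. As the two half-lines recede, bounded convergence gives $\mathbf E\,d_T(\epsilon)\to1-\mathbf E\rho(\epsilon)\ge\sup g$. Between them, intervals of length at most $\delta/\sqrt\alpha$ suffice.

Condition on $x_1,\dots,x_N$. Each $h$ determines the list $(T_1,\dots,T_N)$ of intervals with $x_i^\top h\in T_i$. The list depends only on the truth values of the $KN$ inequalities $x_i^\top h\ge c_j$.

Any $n$ affine inequalities on $\mathbb R^p$ have at most $(n+1)^p$ patterns of truth values. This is clear if $n=0$ or $p=0$. Otherwise, each pattern of the first $n-1$ inequalities occupies a convex set. The last inequality can split such a set only if it is nonconstant and its boundary hyperplane meets the set. Induction, applied in $\mathbb R^p$ and in that hyperplane, bounds the count by $n^p+n^{p-1}\le(n+1)^p$.

There are thus at most $(KN+1)^p$ lists. Apply (1) to the independent variables $d_{T_i}(\epsilon_i)$ for each list, and use (S3). Outside an event of probability at most $(KN+1)^pe^{-N\delta^2/2}$, every $h\in\mathbb R^p$ satisfies
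$$D_N(h)\ge\frac1N\sum_{i=1}^N d_{T_i}(\epsilon_i)\ge\frac1N\sum_{i=1}^N g(x_i^\top h)-2\delta.\tag{S4}$$
The probability bound is summable and does not depend on the inputs. By Borel–Cantelli, (S4) holds eventually. Together with (S2), it proves (S1).

*Step 3: the conclusions.* When (S1) holds and $\eta_N<\delta$, condition (5) forces $\|P\,\mathrm{vec}(\hat{\mathcal B}-\mathcal B_0)\|<r$. This proves (a) in both modes of convergence.

For (b), take any closed ball $\Omega\subset\Theta$ of positive radius centered at $\theta_0$. By (I), $\|Ph(\theta)\|$ is bounded away from zero on $\Theta\setminus\Omega$. Thus (S1) gives a $\delta>0$ such that, eventually, $Q_N\ge\delta$ on $\Theta\setminus\Omega$. Since $\Omega$ can be arbitrarily small, $\hat\theta\to\theta_0$, and $\hat{\mathcal B}\to\mathcal B_0$ by continuity. Since $Q_N(\theta_0)=0$, a minimizer over $\Omega$ is eventually a minimizer over $\Theta$. The lexicographically first one is a measurable choice.

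Finally, $\mathcal B(\mathcal U)$ is dense among tensors of rank at most $R$: perturb the first entries of the factors, rescale, and sort. The loss therefore has the same infimum on both sets. When $\Theta=\mathcal U$, any minimizer of rank at most $R$ is a limit of tensors $\mathcal B(\theta)$ with $Q_N(\theta)<\delta$. Eventually it must then lie in the compact set $\mathcal B(\Omega)$. ∎

### S3 Proof of Theorem 2

Symmetry gives $\mathbf E\psi(\epsilon)=0$. Hence $S_N\to0$ almost surely, and $\sqrt N S_N\xrightarrow{d}N(0,\mathbf E\psi(\epsilon)^2\,\Sigma)$.

(a) By Lemma 1, $M_N(\hat\theta)\to aV$ in probability. With probability tending to one, we may therefore solve (3):
$$\sqrt N(\hat\theta-\theta_0)=M_N(\hat\theta)^{-1}\big[J(\hat\theta)^\top\sqrt N S_N+\sqrt N\,\nabla Q_N(\hat\theta)\big].$$
Slutsky's lemma gives the first limit in (6). The second follows from $h(\hat\theta)=\bar J(\hat\theta)(\hat\theta-\theta_0)$.

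(b) Let $2\lambda$ be the smallest eigenvalue of $|a|V$. Take the closed ball supplied by Lemma 1 for $\delta=\lambda$, and shrink it to lie in $\Theta$. Let $C$ bound $\|J(\theta)\|$ on this ball. Let $\hat\theta$ be the lexicographically first minimizer of $\mathrm{sgn}(a)Q_N$ on the ball, and put $v=\hat\theta-\theta_0$. Moving toward $\theta_0$ cannot lower this function, so (3) gives, eventually,
$$0\ge\mathrm{sgn}(a)\,v^\top\nabla Q_N(\hat\theta)\ge\lambda\|v\|^2-C\|S_N\|\,\|v\|.$$
Thus $\|v\|\le C\|S_N\|/\lambda\to0$. Eventually $\hat\theta$ is interior to the ball, and hence stationary.

(c) With probability tending to one, a consistent RSoT estimator is an interior minimizer, so (a) applies. Conversely, (6) implies consistency. The last assertion follows from Theorem 1(b). ∎

### S4 Proofs of Propositions 1 and 2

These propositions are not used in Sections S1–S3.

*Proof of Proposition 1.* For the Gaussian component, (4) and the concavity of $1-e^{-s}$ give $\omega\rho(\omega t)\ge\omega^3\rho(t)$. For the other component, use the standard representation $1-\rho(t)=\mathbf E\cos(Zt)$ with $Z\sim N(0,\alpha)$. If $e\sim F$ is independent of $Z$, symmetry gives
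$$\mathbf E[\rho(e-t)-\rho(e)]=\mathbf E\big[\cos(Ze)(1-\cos(Zt))\big]\ge-\rho(t).$$
Hence $g\ge\kappa\rho$, where $\kappa=(1-q)\omega^3-q>0$. Dividing by $t^2/2$ and letting $t\to0$ gives $a\ge\kappa\alpha$. ∎

*Proof of Proposition 2.* In case (i), every limit point of a sequence with $Ph(\theta_n)\to0$ equals $\theta_0$.

For (ii) we use Jennrich's simultaneous diagonalization (Harshman, 1970; Leurgans et al., 1993). Contracting modes $3,\dots,m$ of $\mathcal B=[[U_1,\dots,U_m]]$ with a vector $w$ gives the matrix
$$B_w=U_1\,\mathrm{diag}(W^\top w)\,U_2^\top,\qquad W=U_m\odot\cdots\odot U_3.$$
The true matrix $W_0$ has full column rank. Choose $w,z$ with $W_0^\top w=(1,\dots,1)^\top$ and $W_0^\top z=(1,\dots,R)^\top$. Let $L_1,L_2$ be left inverses of the first two true factor matrices, and put $H_w=L_1B_wL_2^\top$ and $H_z=L_1B_zL_2^\top$.

At $\mathcal B_0$, the matrix $H_w$ is the identity and $H_z=\mathrm{diag}(1,\dots,R)$. For $\mathcal B$ nearby, $H_w$ is invertible, and so is $L_1U_1$. Also, $H_zH_w^{-1}$ has simple eigenvalues, with spectral projections $\Pi_j$ that are continuous in $\mathcal B$. Its eigenvectors are the columns of $L_1U_1$. After reordering the components, with $e_j$ the standard basis of $\mathbb R^R$,
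$$B_wL_2^\top H_w^{-1}\Pi_jL_1=U_1e_je_j^\top(L_1U_1)^{-1}L_1.$$
The left side is continuous in $\mathcal B$. The right side, applied along the first mode of $\mathcal B$, extracts its $j$th rank-one term. So if $\mathcal B(\theta_n)\to\mathcal B_0$, the rank-one terms converge up to order.

A nonzero term determines its normalized factors continuously. Indeed, $u_m^{(j)}$ is its fiber with all other indices equal to one, and the remaining factors are ratios of its entries. The strict ordering in $\mathcal U$ then fixes the permutation, so $\theta_n\to\theta_0$.

If (I) fails, choose nonrandom $\theta_N\in\Theta$ bounded away from $\theta_0$ with $Ph(\theta_N)\to0$. Then
$$\mathbf E|Q_N(\theta_N)|\le\mathbf E\min\big(1,\sqrt\alpha\,|x^\top h(\theta_N)|\big)\to0,$$
so (5) holds. ∎

## References

Bastani, O. (2024). Asymptotic normality of generalized low-rank matrix sensing via Riemannian geometry. arXiv:2407.10238.

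Bura, E., S. Duarte, L. Forzani, E. Smucler, and M. Sued (2017). Asymptotic theory for maximum likelihood estimates in reduced-rank multivariate generalised linear models. arXiv:1710.04349.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers EC-14*, 326–334.

Fasano, M. V. and R. A. Maronna (2012). Consistency of M estimates for separable nonlinear regression models. arXiv:1207.0473.

Fasano, M. V., R. A. Maronna, M. Sued, and V. J. Yohai (2012). Continuity and differentiability of regression M functionals. *Bernoulli 18*(4), 1284–1309.

Harshman, R. A. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics 16*, 1–84.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

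Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium 1*, 221–233.

Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *The Annals of Mathematical Statistics 27*, 887–906.

Konyar, E., M. Reisi Gahrooei, and R. Zhang. Robust generalized scalar-on-tensor regression. Section, theorem and equation numbers refer to the manuscript version.

Leurgans, S. E., R. T. Ross, and R. B. Abel (1993). A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications 14*, 1064–1083.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics 4*, 2111–2245.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vapnik, V. N. and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications 16*, 264–280.

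Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics 20*, 595–601.

Zhou, H., L. Li, and H. Zhu (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association 108*(502), 540–552.
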